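\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\Gamma}
\newcommand{\D}{\Delta}
\newcommand{\Bases}{\mathfrak{B}}
\newcommand{\R}{\mathrel{R}}
\newcommand{\Sel}{\mathcal{S}}

\title{Semantic AGM Revision, by Shortest Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Falakh, Rudolph, and Sauerwald proved that, in every Tarskian logic, AGM revision operators on bases correspond to assignments of certain total, possibly non-transitive preference relations. They also proved that total preorders suffice for all operators exactly when the logic has no \emph{critical loop}. We give short proofs of both theorems. Each rests on one closure property of the preference relation directly revealed by an operator. The hardest step, finding a critical loop, is done by cutting a shortest offending cycle into three arcs. Our proofs cover all base logics and all operators satisfying the AGM postulates. They also cover syntax-dependent operators, provided that swapping the two parts of a union in the input does not change the meaning of the result. The original proofs use this proviso implicitly, and we show that it cannot be omitted.
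\end{abstract}

\section{Introduction}\label{sec:intro}

An agent who learns something that contradicts her beliefs has to give some of them up. The postulates of Alchourr\'on, G\"ardenfors, and Makinson (AGM) \cite{AGM} describe how to do so while accepting the new information, staying consistent, and changing as little as possible. For propositional logic over a finite signature, Katsuno and Mendelzon \cite{KM} showed that the postulates amount to minimization. Each belief base $\K$ comes with a total preorder $\preceq_\K$ on interpretations, and the revision of $\K$ by $\G$ satisfies
\[
\Mod{\K\circ\G}=\min(\Mod{\G},\preceq_\K).
\]
In other logics, such as Horn logic, an operator may satisfy the postulates although no such preorder exists \cite{DP,DPW}.

Falakh, Rudolph, and Sauerwald \cite{FRS}, henceforth FRS, settled the general case with two main theorems. The first represents revision operators in any Tarskian logic by total relations, with transitivity weakened to \emph{min-retractivity}. The second says that preorders suffice for every operator of a logic if and only if the logic is \emph{loop-free}. This article reproves both. There are three tasks, and we treat them as follows.

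\begin{itemize}
\item \textbf{Extracting Preferences.} FRS start from a total relation, and later delete the comparisons for which the operator gives no evidence. We start from the evidence alone, that is, from the revealed preference relation of choice theory. We prove one closure property of this relation and deduce that \emph{every} total extension preserving its strict comparisons represents the operator. This one verification serves both theorems (Section~\ref{sec:rep}).

\item \textbf{Finding a Critical Loop.} This is by far the longest part of the original proof. It treats cycles of three interpretations separately and then runs an induction with nested case distinctions. We take a shortest cycle containing a strict comparison and apply a single observation to three arcs of it. The argument is the same for all lengths (Section~\ref{sec:partI}).

\item \textbf{Exploiting a Critical Loop.} We obtain an operator without a preorder representation by well-ordering a set of bases and reversing one comparison. This streamlines the construction of FRS (Section~\ref{sec:partII}).
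\end{itemize}

For operators satisfying all the postulates, our hypotheses are exactly those of FRS. They also state their results without the postulate of syntax-independence. There, their proofs use commutativity of the union of bases, which their definitions do not require. We use a weaker condition, called (C). It is necessary for any representation by minimization, and without it the syntax-dependent statements are false (Section~\ref{sec:syntax}).

Like FRS, we assume the axiom of choice. The only results used without proof are the well-ordering theorem and Szpilrajn's theorem that every partial order extends to a linear order \cite{Szpilrajn}. Section~\ref{sec:related} records which ideas are borrowed.

\section{Preliminaries}\label{sec:prelim}

Apart from (C) and our use of the term \emph{revision operator}, the notions in this section are those of FRS.

\subsection{Base Logics}

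A \emph{base logic} $\mathbb{B}=(\mathcal{L},\Omega,\models,\Bases,\Cup)$ has a set $\mathcal{L}$ of sentences, a set $\Omega$ of interpretations, a satisfaction relation ${\models}\subseteq\Omega\times\mathcal{L}$, and a family $\Bases\subseteq\mathcal{P}(\mathcal{L})$ of \emph{bases}. We write $\Mod{\G}$ for the set of interpretations satisfying all sentences of $\G$. The \emph{abstract union} $\Cup$ is a binary operation on $\Bases$ with
\[
\Mod{\G\Cup\D}=\Mod{\G}\cap\Mod{\D}.
\]
A base is \emph{consistent} if it has a model, and \emph{consistent with} another base if the two share a model. We write $\G\equiv\D$ for $\Mod{\G}=\Mod{\D}$. No finiteness, compactness, or connectives are assumed.

\subsection{Change Operators and Postulates}

A \emph{base change operator} is a map $\circ:\Bases\times\Bases\to\Bases$. In terms of models, the AGM postulates require the following of all bases.
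\begin{itemize}\setlength{\itemsep}{0pt}
\item[(G1)] $\Mod{\K\circ\G}\subseteq\Mod{\G}$.
\item[(G2)] If $\Mod{\K}\cap\Mod{\G}\neq\emptyset$, then $\Mod{\K\circ\G}=\Mod{\K}\cap\Mod{\G}$.
\item[(G3)] If $\G$ is consistent, so is $\K\circ\G$.
\item[(G4)] If $\K\equiv\K'$ and $\G\equiv\G'$, then $\K\circ\G\equiv\K'\circ\G'$.
\item[(G5)] $\Mod{\K\circ\G}\cap\Mod{\D}\subseteq\Mod{\K\circ(\G\Cup\D)}$.
\item[(G6)] If $\Mod{\K\circ\G}\cap\Mod{\D}\neq\emptyset$, then $\Mod{\K\circ(\G\Cup\D)}\subseteq\Mod{\K\circ\G}\cap\Mod{\D}$.
\end{itemize}
Of syntax-independence (G4), we mostly need just this consequence:
\begin{itemize}
\item[(C)] $\K\circ(\G\Cup\D)\equiv\K\circ(\D\Cup\G)$.
\end{itemize}
Condition (C) also holds for every operator when $\Cup$ is commutative, as it is for arbitrary sets of sentences, finite sets, and belief sets with their usual unions. A \emph{revision operator} is a base change operator satisfying (G1)--(G3), (G5), (G6), and (C). In particular, every operator satisfying (G1)--(G6) is a revision operator.

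\subsection{Relations and Assignments}

A relation $\preceq$ on $\Omega$ is \emph{total} if $x\preceq y$ or $y\preceq x$ for all $x,y\in\Omega$. We write $x\prec y$ if $x\preceq y$ and $y\not\preceq x$, and put $\min(A,\preceq)=\{x\in A\mid x\preceq y\text{ for all }y\in A\}$. The relation is
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{min-complete} if $\min(\Mod{\G},\preceq)\neq\emptyset$ for every consistent base $\G$;
\item \emph{min-retractive} if, for every base $\G$, whenever $x\in\min(\Mod{\G},\preceq)$, $y\in\Mod{\G}$, and $y\preceq x$, also $y\in\min(\Mod{\G},\preceq)$;
\item \emph{min-friendly} if it has both of these properties;
\item \emph{min-expressible} if, for every base $\G$, some base has the model set $\min(\Mod{\G},\preceq)$.
\end{itemize}

An \emph{assignment} gives each base $\K$ a total relation $\preceq_\K$. It has one of the above properties if all its relations do, and it is a \emph{preorder assignment} if they are all transitive. It is \emph{quasi-faithful} if it satisfies the first two of the following conditions, and \emph{faithful} if it satisfies all three.
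\begin{itemize}\setlength{\itemsep}{0pt}
\item[(F1)] If $x,y\in\Mod{\K}$, then $x\not\prec_\K y$.
\item[(F2)] If $x\in\Mod{\K}$ and $y\notin\Mod{\K}$, then $x\prec_\K y$.
\item[(F3)] Equivalent bases receive the same relation.
\end{itemize}
An assignment and an operator are \emph{compatible} if $\Mod{\K\circ\G}=\min(\Mod{\G},\preceq_\K)$ for all bases $\K$ and $\G$.

\section{The Representation Theorem}\label{sec:rep}

We treat the one-way and two-way theorems of FRS and their syntax-dependent versions together \cite[Sections 5, 6, and 8]{FRS}.

\begin{theorem}\label{thm:rep}
The following hold in every base logic.
\begin{itemize}
\item[\rm(i)] Every revision operator is compatible with a min-expressible, min-friendly, quasi-faithful assignment. If the operator satisfies {\rm(G4)}, the assignment can be chosen faithful.
\item[\rm(ii)] Every min-expressible assignment has a compatible operator. Every operator compatible with a min-friendly quasi-faithful assignment is a revision operator, and it satisfies {\rm(G4)} if the assignment is faithful.
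\end{itemize}
\end{theorem}

Whenever $\circ$ and $\K$ are fixed, we abbreviate
\[
c(\G)=\Mod{\K\circ\G}.
\]

\subsection{From Postulates to Assignments}

Let $\circ$ be a revision operator.

\begin{definition}[revealed preference]\label{def:R}
For a base $\K$, define the relation $R=R_\K$ on $\Omega$ by
\[
x\R y\quad\text{if}\quad x\in\Mod{\K},\ \text{ or there is a base $\G$ with $x\in c(\G)$ and $y\in\Mod{\G}$.}
\]
\end{definition}

The next lemma is the closure property announced in the introduction.

\begin{lemma}[retraction]\label{lem:retract}
Suppose $y\R x$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\rm(a)] If $x\in\Mod{\K}$, then $y\in\Mod{\K}$.
\item[\rm(b)] If $x\in c(\G)$ and $y\in\Mod{\G}$, then $y\in c(\G)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $y\in\Mod{\K}$, then (a) is trivial and (b) follows from (G2). Otherwise $y\in c(\D)$ and $x\in\Mod{\D}$ for some base $\D$. In (a), postulate (G2) gives $c(\D)\subseteq\Mod{\K}$. In (b), we have
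\[
y\in c(\D)\cap\Mod{\G}\subseteq c(\D\Cup\G)=c(\G\Cup\D)\subseteq c(\G)
\]
by (G5), (C), and (G6). The last of these applies because $x\in c(\G)\cap\Mod{\D}$.
\end{proof}

A \emph{completion} of $R$ is a total relation ${\preceq}\supseteq R$ such that $x\R y$ and $y\preceq x$ together imply $y\R x$.

\begin{lemma}[completion]\label{lem:completion}
If $\preceq_\K$ is a completion of $R_\K$ for every $\K$, then this assignment is compatible with $\circ$, min-expressible, min-friendly, and quasi-faithful.
\end{lemma}

\begin{proof}
Fix $\K$. If $x\in\Mod{\K}$, then $x\R y$ for every $y$. Hence $x\preceq_\K y$, and $y\preceq_\K x$ implies $y\R x$, so that $y\in\Mod{\K}$ by Lemma~\ref{lem:retract}(a). This proves (F1) and (F2). In the same way, Lemma~\ref{lem:retract}(b) yields, for $x\in c(\G)$ and $y\in\Mod{\G}$,
\[
x\preceq_\K y\qquad\text{and}\qquad\bigl(y\preceq_\K x\ \Rightarrow\ y\in c(\G)\bigr).
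\]
The first statement and (G1) give $c(\G)\subseteq\min(\Mod{\G},\preceq_\K)$. Conversely, if $y$ is minimal in $\Mod{\G}$, then (G3) supplies some $x\in c(\G)$, and the second statement gives $y\in c(\G)$. So the assignment is compatible with $\circ$. The second statement is now min-retractivity, (G3) is min-completeness, and the bases $\K\circ\G$ witness min-expressibility.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}(i)]
Let $x\preceq_\K y$ if $x\R y$ or not $y\R x$. This is a completion of $R_\K$, so Lemma~\ref{lem:completion} applies. Under (G4), the relation $R_\K$ depends only on $\Mod{\K}$, which gives (F3).
\end{proof}

\subsection{From Assignments to Postulates}

This direction is a direct check, as it is in FRS.

\begin{proof}[Proof of Theorem~\ref{thm:rep}(ii)]
For a min-expressible assignment, choose as $\K\circ\G$ any base with model set $\min(\Mod{\G},\preceq_\K)$.

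Now let $\circ$ be compatible with a min-friendly quasi-faithful assignment. Compatibility gives (G1) and (C). Min-completeness gives (G3), and (F3), if it holds, gives (G4). By totality, (F1), and (F2), a model of $\K$ lies below every interpretation and strictly below every non-model of $\K$. This gives (G2). A minimal element of a set is minimal in each subset containing it, which gives (G5). For (G6), take $x\in c(\G)\cap\Mod{\D}$. Every $y\in c(\G\Cup\D)$ lies in $\Mod{\G}\cap\Mod{\D}$ and satisfies $y\preceq_\K x$, so $y\in c(\G)$ by min-retractivity.
\end{proof}

\section{Characterizing Total-Preorder-Representability}\label{sec:tpo}

An operator is \emph{total-preorder-representable} if it is compatible with a min-complete quasi-faithful preorder assignment. We recall the obstruction identified in \cite[Section 10.2]{FRS}, writing $V_i$ and $E_i$ for the bases called $\G_i$ and $\G_{i,i\oplus1}$ there. Indices of loops and cycles of length $m$ are read modulo $m$.

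\begin{definition}[critical loop]\label{def:loop}
Bases $E_0,\dots,E_{m-1}$ with $m\geq3$ form a \emph{critical loop} if there are a base $\K$ and consistent bases $V_0,\dots,V_{m-1}$ such that:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(1)] $\K$ is consistent with no $E_i$;
\item[(2)] the sets $\Mod{V_i}$ are pairwise disjoint, and $\Mod{V_i}\cup\Mod{V_{i+1}}\subseteq\Mod{E_i}$ for all $i$;
\item[(3)] for every base $\D$ consistent with at least three of the $V_i$, there is a consistent base $\D'$ with $\Mod{\D'}\subseteq\Mod{\D}\setminus\bigcup_i\Mod{E_i}$.
\end{itemize}
A base logic without a critical loop is \emph{loop-free}.
\end{definition}

\begin{theorem}\label{thm:loop}
Let $\mathbb{B}$ be a base logic.
\begin{itemize}
\item[\rm(I)] If $\mathbb{B}$ is loop-free, then every revision operator for $\mathbb{B}$ is total-preorder-representable. The preorder assignment is min-expressible, and it can be chosen faithful if the operator satisfies {\rm(G4)}.
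\item[\rm(II)] If $\mathbb{B}$ has a critical loop, then some operator satisfying {\rm(G1)--(G6)} is not total-preorder-representable.
\end{itemize}
\end{theorem}

\subsection{From Loop-Freeness to Preorders}\label{sec:partI}

Fix a revision operator $\circ$ and a base $\K$, and let $R=R_\K$. A \emph{path} is a sequence $u_1\R u_2\R\cdots\R u_k$. A \emph{cycle} of length $m\geq1$ is a sequence $x_0,\dots,x_{m-1}$ with $x_i\R x_{i+1}$ for all $i$ modulo $m$. In both, terms may repeat. A step $x\R y$ is \emph{strict} if $y\R x$ fails, and a cycle is \emph{bad} if at least one of its steps is strict. Every bad cycle has length at least three.

We first recall the standard proof of Suzumura's extension theorem \cite{Suzumura}.

\begin{lemma}[extension]\label{lem:extension}
If $R$ has no bad cycle, then it has a transitive completion.
\end{lemma}

\begin{proof}
Reachability by paths partially orders the classes of mutually reachable interpretations. Extend this order to a linear order, and compare interpretations by their classes. This gives a total preorder ${\preceq}\supseteq R$. If $x\R y$ and $y\preceq x$, then $x$ and $y$ lie in the same class. The step $x\R y$ thus lies on a cycle and is not strict.
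\end{proof}

It remains to turn a bad cycle into a critical loop. The following lemma is the main step.

\begin{lemma}[three arcs]\label{lem:arcs}
Let $x_0,\dots,x_{m-1}$ be a shortest bad cycle.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\rm(a)] The $x_i$ are pairwise distinct.
\item[\rm(b)] If three of them are models of a base $\D$, then $x_k\R z$ fails for every $k$ and every $z\in c(\D)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A repetition would split the cycle into two shorter cycles, one of them bad.

(b) We start with an observation.
\begin{itemize}
\item[$(*)$] If a path with fewer than $m$ terms leads from $u\in\Mod{\D}$ to $v\in c(\D)$, then it has no strict step, and $u\in c(\D)$.
\end{itemize}
Indeed, the step $v\R u$ closes the path to a cycle of length less than $m$, which has no strict step. In particular $u\R v$, and Lemma~\ref{lem:retract}(b) gives $u\in c(\D)$.

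The three given models of $\D$ cut the cycle into three arcs, each a path from one of these models to the next. Each arc omits the third model, so it has fewer than $m$ terms.

Suppose $x_k\R z$ with $z\in c(\D)$. Take the arc containing the step $x_k\R x_{k+1}$, and replace everything after $x_k$ by the single term $z$. The resulting path has no more terms than the arc, so by $(*)$ the arc starts in $c(\D)$. Then the preceding arc ends in $c(\D)$. By $(*)$, that arc has no strict step and also starts in $c(\D)$. Going backwards twice more, we find that none of the three arcs has a strict step. This is impossible, since the cycle is bad.
\end{proof}

\begin{proposition}\label{prop:loop}
If $R$ has a bad cycle, then $\mathbb{B}$ has a critical loop.
\end{proposition}

\begin{proof}
Take a shortest bad cycle $x_0,\dots,x_{m-1}$. No $x_i$ is a model of $\K$: otherwise all would be, by Lemma~\ref{lem:retract}(a), and no step would be strict. Hence there are bases $E_i$ with $x_i\in c(E_i)$ and $x_{i+1}\in\Mod{E_i}$. Put $V_i=(\K\circ E_i)\Cup E_{i-1}$, so that
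\[
x_i\in\Mod{V_i}=c(E_i)\cap\Mod{E_{i-1}}.
\]
Each $V_i$ is consistent, and (G1) gives $\Mod{V_i}\cup\Mod{V_{i+1}}\subseteq\Mod{E_i}$.

We claim that \emph{every choice of $y_i\in\Mod{V_i}$, for $0\leq i<m$, is again a shortest bad cycle}. The base $E_i$ witnesses $y_i\R y_{i+1}$, so we have a cycle of length $m$. Suppose $y_{i+1}\R y_i$. The base $E_{i+1}$ witnesses $x_{i+1}\R y_{i+1}$, so
\[
x_{i+1}\R y_{i+1}\R y_i
\]
is a path inside $\Mod{E_i}$ that ends in $c(E_i)$. Two applications of Lemma~\ref{lem:retract}(b) give $x_{i+1}\in c(E_i)$, and hence $x_{i+1}\R x_i$. Thus $y_i\R y_{i+1}$ is strict whenever $x_i\R x_{i+1}$ is, which proves the claim.

We now check Definition~\ref{def:loop}.
\begin{itemize}
\item[(1)] If $\K$ were consistent with $E_i$, then (G2) would give $x_i\in c(E_i)\subseteq\Mod{\K}$.
\item[(2)] Only disjointness remains. If $V_i$ and $V_j$ shared a model for $i\neq j$, we could choose $y_i=y_j$, contrary to Lemma~\ref{lem:arcs}(a).
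\item[(3)] Let $\D$ be consistent with three of the $V_i$, and choose the $y_i$ so that these three lie in $\Mod{\D}$. Every $z\in\Mod{E_k}$ satisfies $y_k\R z$, so $z\notin c(\D)$ by Lemma~\ref{lem:arcs}(b). By (G1) and (G3), the base $\D'=\K\circ\D$ is as required.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loop}(I)]
By Proposition~\ref{prop:loop}, no $R_\K$ has a bad cycle. By Lemma~\ref{lem:extension}, each has a transitive completion $\preceq_\K$. We choose the same completion whenever two relations $R_\K$ coincide, so (G4) implies (F3). Lemma~\ref{lem:completion} gives all other properties.
\end{proof}

\subsection{From a Critical Loop to a Non-Representable Operator}\label{sec:partII}

\begin{proof}[Proof of Theorem~\ref{thm:loop}(II)]
Let $E_i$, $V_i$, and $\K$ be as in Definition~\ref{def:loop}. Call a base \emph{outer} if it is consistent with no $E_i$. By (2), the $V_i$ are distinct and not outer. Let $\Sel$ consist of the outer bases and the $V_i$. Well-order $\Sel$ so that it ends with $V_0,\dots,V_{m-1}$, and then reverse the single comparison between $V_0$ and $V_{m-1}$. The resulting relation $\lhd$ is asymmetric, and $V_i\lhd V_{i+1}$ for all $i$ modulo $m$.

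Let $\Sel(\G)$ be the set of members of $\Sel$ consistent with $\G$. By (3), this set contains an outer base or has at most two elements. In either case, if it is non-empty, it has a unique element $s(\G)$ that $\lhd$-precedes all the others. For all bases $\K'$ and $\G$, define by the first applicable line
\[
\K'\circ\G=
\begin{cases}
\G\Cup\K' & \text{if $\G$ is consistent with $\K'$,}\\
\G\Cup s(\G) & \text{if $\Sel(\G)\neq\emptyset$,}\\
\G & \text{otherwise.}
\end{cases}
\]
Postulates (G1)--(G3) hold by construction, and (G4) holds because the applicable line and $s(\G)$ depend only on model sets.

Postulates (G5) and (G6) are trivial unless $\D$ is consistent with $\K'\circ\G$, so assume that it is. Then the line used for $\G$ applies to $\G\Cup\D$ as well. No earlier line does, since $\Mod{\G\Cup\D}\subseteq\Mod{\G}$. If it is the second line, then $s(\G)\in\Sel(\G\Cup\D)\subseteq\Sel(\G)$, and hence $s(\G\Cup\D)=s(\G)$. In each case $\K'\circ(\G\Cup\D)\equiv(\K'\circ\G)\Cup\D$, which proves both postulates.

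Finally, $\Sel(E_i)$ contains $V_i$ and $V_{i+1}$ but no outer base, so it equals $\{V_i,V_{i+1}\}$. With (1) and (2), this gives $\K\circ E_i\equiv V_i$. Suppose a preorder assignment were compatible with $\circ$, and pick $x_i\in\Mod{V_i}$. Then $x_i\preceq_\K x_{i+1}$ for all $i$, so $x_1\preceq_\K x_0$ by transitivity. Since $x_0$ is minimal in $\Mod{E_0}$, so is $x_1$. Thus $x_1\in\Mod{V_0}\cap\Mod{V_1}$, contradicting (2).
\end{proof}

\section{Syntax-Dependence and Condition (C)}\label{sec:syntax}

Every operator compatible with an assignment satisfies (C), because $\G\Cup\D$ and $\D\Cup\G$ have the same models. Assuming (C) therefore excludes no operator for which the conclusion of Theorem~\ref{thm:rep}(i) or Theorem~\ref{thm:loop}(I) is true. FRS obtain (C) by appealing to commutativity of $\Cup$, first in their totality lemma \cite[Section 5.1]{FRS}. It does not follow from the definition of a base logic and the postulates other than (G4).

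\begin{example}
Take $\Omega=\{1,2\}$ and four single-sentence bases $a,b,e,\bot$ with
\[
\Mod{a}=\Mod{b}=\{1,2\},\qquad\Mod{e}=\{1\},\qquad\Mod{\bot}=\emptyset.
\]
Let $\G\Cup\D$ be $\G$ if $\Mod{\G}\subseteq\Mod{\D}$, and $\D$ otherwise. As the model sets form a chain, this is a base logic. It is loop-free, since a critical loop needs three interpretations. For $\K\neq\bot$, put $\K\circ\G=\K\Cup\G$. Put $\bot\circ b=e$, and $\bot\circ\G=\G$ for $\G\neq b$.

All consistent bases have the model $1$, and (G1)--(G3) follow. For (G5) and (G6), we check $c(\G)\cap\Mod{\D}=c(\G\Cup\D)$. This is clear for $\K\neq\bot$, so let $\K=\bot$. If $\Mod{\G}\subseteq\Mod{\D}$, both sides equal $c(\G)$. Otherwise $\D\in\{e,\bot\}$ and $1\in c(\G)$, so both sides equal $\Mod{\D}$. Yet $\bot\circ(a\Cup b)=a$ and $\bot\circ(b\Cup a)=e$. So (C) fails, and no assignment is compatible with $\circ$.
\end{example}

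\section{Related Work}\label{sec:related}

\paragraph{Falakh, Rudolph, and Sauerwald \cite{FRS}.}
Both theorems are theirs, and an abridged account appeared in \cite{FRS22}. We know of no independent proof. Our section references and comparisons concern the arXiv text of \cite{FRS}.

The completion used for Theorem~\ref{thm:rep}(i) is their canonical relation, described differently. Lemmas~\ref{lem:retract} and~\ref{lem:completion} replace the five lemmas of their Section 5.1. They also replace the checks, in their Appendix C.2, that minima survive the deletion of detached pairs, the transitive closure, and the linearization.

From that appendix we take the formula for $V_i$, the use of $\K\circ\D$ in Condition (3), and the ideas of shortening cycles and of exchanging their terms for other models of the $V_i$. What we add is Lemma~\ref{lem:arcs}(b), together with the exchange of all terms at once. With these, no separate treatment of length three is needed. Neither are their ``cross lemma'' and the case distinctions on the positions of indices.

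The operator in Section~\ref{sec:partII} adapts the one in their Appendix C.1, which also gives priority to a well-ordered family of bases outside the loop. Ours decides between any two of the $V_i$, whereas theirs decides only between neighbours. This removes a gap for loops of length at least four.\footnote{Take $\Omega=\{0,1,2,3,w\}$ and bases with the model sets $\Mod{\K}=\emptyset$, $\Mod{V_i}=\{i\}$, $\Mod{E_i}=\{i,i+1\}$ modulo~$4$, $\{0,w\}$, and $\{0,2,w\}$. Their operator retains $w$ when revising $\K$ by $\{0,2,w\}$ but discards it when revising by $\{0,w\}$, contrary to (G5).}

\paragraph{Delgrande, Peppas, and Woltran \cite{DPW}.}
Building on the Horn case \cite{DP}, these authors obtain preorder representations for logics with finitely many interpretations by adding an acyclicity postulate. Their condition restricts the operator, whereas loop-freeness restricts the logic.

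\paragraph{Revealed preference theory.}
The connection between revision and rational choice is well established \cite{Rott,Bonanno}, and our basic tools come from the latter field. Apart from its clause for $\Mod{\K}$, the relation $R$ is the usual direct revealed preference \cite{Richter,Sen}. Postulates (G5) and (G6) correspond to Arrow's choice axiom \cite{Arrow}, and Lemma~\ref{lem:retract}(b) is the weak congruence axiom, a form of the weak axiom of revealed preference \cite{Sen}. Wilson \cite{Wilson} and Mariotti \cite{Mariotti} characterize the weak axiom by relations that need not be transitive, in the spirit of Lemma~\ref{lem:completion}. The passage from a condition on cycles to a total preorder goes back to Richter \cite{Richter}, Hansson \cite{Hansson}, and Suzumura \cite{Suzumura}. Shortening revealed preference cycles is also a classical technique \cite{Rose}.

\paragraph{Caradonna \cite{Caradonna}.}
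The closest choice-theoretic counterpart of Theorem~\ref{thm:loop} is Caradonna's characterization of the domains on which the weak axiom guarantees rationalizability by a total preorder. Cherchye, Demuynck, and De Rock \cite{CDR} answer the analogous question for consumer demand. Caradonna allows arbitrary choice correspondences. In revision, the chosen set must itself be the model set of a base, which is why Condition (3) asks for a base $\D'$.

\section{Summary and Conclusion}

We reproved the representation theorem of FRS and their characterization of the logics in which total preorders suffice. The proofs apply to every base logic, under (G1)--(G6) or with (G4) weakened to the necessary condition (C). Every completion of the revealed preference relation represents the operator. If that relation has no bad cycle, some completion is transitive. If it has one, a shortest bad cycle yields a critical loop, and every critical loop in turn yields an operator that no preorder assignment represents.

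\end{document}
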